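# Finite Weights Make Variational Marginal MAP Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated free energy for marginal MAP penalizes dependence between max and sum variables with a weight $\rho$. The Bethe approximation takes $\rho=1$, and EM is the limit $\rho\to\infty$. We ask for the smallest weight that makes the relaxation exact for all potentials of strength at most $D$, and classify every graph. Depending on how its cycles pass between the two kinds of nodes, the threshold is $1$, $\Theta(D)$, $\Theta(e^D)$, exactly $(1+e^{2D})/2$, or infinite. The upper bounds do not depend on the number of variables, the alphabets or the singleton potentials. We also show that every problem whose sum part is a forest can be rewritten so that a linear weight is exact, and that an exact weight can have exponentially fewer local optima than EM.

## 1 INTRODUCTION

A *marginal MAP* query sums out some variables of a graphical model and maximizes over the others. It is $\mathrm{NP}^{\mathrm{PP}}$-complete, and stays NP-hard when the summation is easy (Park and Darwiche, 2004).

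Liu and Ihler (2011, 2013) relax the problem to the maximization of a *truncated* free energy. Their objective has a free parameter: the weight $\rho$ on the mutual information of edges that join a sum node to a max node. They observe a tradeoff. Small weights favor concavity but give fractional optima, while large weights push the optimum toward integral points. The limit $\rho\to\infty$ gives the objective behind EM, which is prone to poor local optima.

This leaves open where the tradeoff ends. *Does a finite weight already make the relaxation exact, and how large must it be?* There is reason to doubt that any finite weight will do. Near independence, a small correlation gains energy at first order and costs information only at second order, so the penalty resembles a quadratic penalty, which is typically inexact at every weight.

In this paper we show that a finite weight suffices unless the graph contains one of three simple obstructions. For every remaining graph we determine how the required weight grows with the coupling strength, and in the worst finite case we find its exact value. The exponential bounds come from a convexity property of the partially maximized free energy. The linear bound needs a global argument, in which two samples of the sum variables exchange pieces in response to the max variables.

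## 2 BACKGROUND

Let $G=(V,E)$ be a simple graph whose nodes carry variables with finite alphabets. We consider pairwise models with real-valued potentials,
$$\theta(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{(ij)\in E}\theta_{ij}(x_i,x_j).$$
Split $V$ into sum nodes $A$ and max nodes $B$. They induce subgraphs $G_A=(A,E_A)$ and $G_B=(B,E_B)$, and the remaining *crossing* edges form $\partial_{AB}$. The marginal MAP problem is
$$\Phi_{AB}=\max_{x_B}Q(x_B),\qquad Q(x_B)=\log\sum_{x_A}\exp\theta(x).$$

### 2.1 TRUNCATED FREE ENERGIES

Let $\mathbb L(G)$ be the polytope of locally consistent beliefs $\tau=\{\tau_i,\tau_{ij}\}$, with entropies $H_i$ and mutual informations $I_{ij}$. Define
$$F_\rho(\tau)=\langle\theta,\tau\rangle+\sum_{i\in A}H_i-\sum_{(ij)\in E_A}I_{ij}-\rho\sum_{(ij)\in\partial_{AB}}I_{ij},\qquad \Phi_\rho=\max_{\tau\in\mathbb L(G)}F_\rho(\tau).\tag{1}$$
This is objective (13) of Liu and Ihler (2011) with a common crossing weight, and with node entropies taken over $A$ as in their (10).

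We use two standard facts (Wainwright and Jordan, 2008). First, locally consistent beliefs on a forest extend to a Markov distribution with entropy $\sum H_i-\sum I_{ij}$. Second, any jointly distributed configurations $Z$ of $A$ and $Y$ of $B$ satisfy the Gibbs inequality
$$\mathbb E\,Q(Y)\ \ge\ \mathbb E\,\theta(Z,Y)+H(Z|Y).\tag{2}$$

If $G_A$ is a forest, the maximum of $F_\rho$ with the max beliefs clamped at $y$ is $Q(y)$. Hence $\Phi_\rho\ge\Phi_{AB}$ (Liu and Ihler, 2011, Theorem 4.2). Since $\Phi_\rho$ is nonincreasing in $\rho$, exactness at one weight then implies exactness at all larger weights.

### 2.2 COUPLING STRENGTH

As in the convergence theory of belief propagation (Mooij and Kappen, 2007), we measure an edge by its *coupling*
$$J_{ij}=\tfrac14\max_{a,a',b,b'}\big[\theta_{ij}(a,b)+\theta_{ij}(a',b')-\theta_{ij}(a,b')-\theta_{ij}(a',b)\big].$$
The Ising potential $\beta x_ix_j$ has coupling $|\beta|$. A model has *strength at most $D$* if $\sum_{k\in\mathcal N(i)}J_{ik}\le D$ for every sum node $i$.

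Couplings control correlations through a classical inequality of Hopf (1963). We include its short proof.

**Lemma 2.1.** *Let $w>0$, and let $\tau_{ij}(a,b)=\alpha(a)\alpha'(b)e^{\theta_{ij}(a,b)/w}$ be a positive distribution. The operator $Rg=\mathbb E[g(x_j)|x_i]$ has $L^2$ norm at most $\tanh(J_{ij}/w)$ on mean-zero functions.*

*Proof.* Put $k=e^{4J_{ij}/w}$; the case $k=1$ is trivial. The likelihood ratio $l$ of $\tau(\cdot|a)$ to $\tau(\cdot|a')$ has mean one and takes values in some interval $[z,kz]$. By convexity, the total variation distance between these distributions is
$$\mathbb E(l-1)_+\le\frac{k+1-kz-1/z}{k-1}\le\frac{\sqrt k-1}{\sqrt k+1}=\tanh(J_{ij}/w).$$
So $R$ shrinks the oscillation $\max g-\min g$ by this factor, and by symmetry so does $R^*$. A mean-zero eigenfunction of $R^*R$ has positive oscillation, so its eigenvalue is at most $\tanh^2(J_{ij}/w)$. □

## 3 THE EXACTNESS THRESHOLD

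Fix $G$, $A$ and $D>0$. The *exactness threshold* $\rho^*$ is the infimum of the weights $\rho\ge1$ for which $\Phi_\rho=\Phi_{AB}$ in every model of strength at most $D$, over all alphabets. Section 6 shows that weights below one already fail on a single crossing edge.

Liu and Ihler (2011, 2013) show that the truncated Bethe value is exact on $A$-$B$ trees, and that an integral global optimum is correct whenever $G_A$ is a tree. The latter is a certificate after the fact, and does not say when integrality occurs. Ping et al. (2015) develop convex upper bounds, which lie at the other end of the tradeoff. For sum-inference, Wiegerinck and Heskes (2003) obtain mean field as an infinite-weight limit, and Behjoo and Chertkov (2023) find an exact weight for attractive Ising models that depends on the instance. We know of no earlier finite bound on $\rho^*$ for a graph with cycles.

Every cycle has an even number of crossing edges. A cycle with exactly two consists of a path in $G_A$ and a path in $G_B$, joined at their ends. We call it a *loop*, and an *$m$-loop* if it has $m$ sum nodes.

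**Theorem 3.1.** *The threshold is given by the first case that applies.*

(i) *If $G_A$ or $G_B$ has a cycle, or $G$ has a 1-loop, then $\rho^*=\infty$.*

(ii) *If $G$ has a 2-loop, then $\rho^*=(1+e^{2D})/2$.*

(iii) *If $G$ has an $m$-loop with $m\ge3$, then $\dfrac{1+e^D}{2(m-1)}\le\rho^*\le e^D$.*

(iv) *If $G$ has a cycle of length $\ell$, then $D/\ell\le\rho^*\le\min\{e^D,\,27(1+D)\}$.*

(v) *If $G$ is a forest, then $\rho^*=1$.*

*The lower bounds hold already for binary variables.*

For example, a ladder with one sum rail and one max rail falls in case (ii). A restricted Boltzmann machine with one layer summed and the other maximized falls in case (iv). So does a family of hidden chains that share one max variable at each time step.

We prove the upper bounds for (ii)–(iv) in Sections 4 and 5, and the lower bounds in Section 6. We begin with a reduction.

**Lemma 3.2.** *Let $G_A$ and $G_B$ be forests. Partition $V$ into blocks, each connected in $G_A$ or in $G_B$, with at most one edge between any two blocks. Merge each block into one variable with the product alphabet. If the weight $\rho$ is exact for the merged model, it is exact for the original.*

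*Proof.* Merging preserves $\Phi_{AB}$ and the couplings of the edges between blocks. Each block induces a tree, and so does each pair of adjacent blocks. Given $\tau\in\mathbb L(G)$, use its Markov extensions on these trees as merged beliefs. They are locally consistent. A block has entropy $\sum H_i-\sum I_{ij}$, and two blocks joined by $(ij)$ have mutual information $I_{ij}$. Thus $F_\rho$ is unchanged, and $\Phi_{AB}\le\Phi_\rho\le\Phi_\rho^{\rm merged}=\Phi_{AB}$. □

Outside case (i), no sum node has two neighbors in one component of $G_B$. We can therefore merge each such component without changing the strength. *For the upper bounds we may thus assume $E_B=\emptyset$.*

**Forests.** Case (v) is now immediate. If $G$ is a forest, the Markov extension of any $\tau$ satisfies
$$F_1(\tau)=\mathbb E\theta+H(x)-\sum_{j\in B}H_j\ \le\ \mathbb E\theta+H(x_A|x_B)\ \le\ \Phi_{AB},$$
by subadditivity of entropy and (2).

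## 4 A CONVEXITY APPROACH

Let $\Psi(\pi)$ be the maximum of $F_\rho$ subject to $\tau_j=\pi_j$ for all $j\in B$. We show that a finite weight makes $\Psi$ convex in each belief. Weller and Jebara (2014) use a similar convexity property to analyze clamping in attractive binary models. Here the crossing weight takes the place of attractiveness.

**Theorem 4.1.** *Suppose $E_B=\emptyset$ and, for every $i\in A$,*
$$\rho\ \ge\ 1+\sum_{k\in\mathcal N(i)\cap A}\frac{e^{2J_{ik}}-1}{2}+\sum_{k\in\mathcal N(i)\cap B}\rho\sinh^2\frac{J_{ik}}{\rho}.\tag{3}$$

(i) *Every local maximum of $F_\rho$ has $I_{ij}=0$ on all crossing edges.*

(ii) *$\Psi$ is convex in each $\pi_j$ separately.*

(iii) *If $G_A$ is a forest, every $\tau\in\mathbb L(G)$ satisfies $F_\rho(\tau)\le\mathbb E\,Q(Y)$, where the $Y_j\sim\tau_j$ are independent. In particular $\Phi_\rho=\Phi_{AB}$.*

*Proof.* Let $\tau$ be a point whose pairwise beliefs are optimal given its singleton beliefs. This holds at a maximizer defining $\Psi(\pi)$. It also holds at any local maximum, since $F_\rho$ is concave in the pairwise beliefs when the singletons are fixed.

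Discard the states of zero singleton belief. Each $\tau_{ik}$ is then positive, because entropy has infinite slope at zero and the product belief is feasible. By Lagrange multipliers it has the form in Lemma 2.1, with $w=1$ on $E_A$ and $w=\rho$ on $\partial_{AB}$.

Take mean-zero functions $a_i(x_i)$, with norms in $L^2(\tau_i)$, and set $\tau_i(t)=\tau_i(1+ta_i)$. On an edge $(ik)$ let
$$C=\begin{pmatrix}\mathrm{Id}&R\\R^*&\mathrm{Id}\end{pmatrix},\qquad \|R\|\le r:=\tanh(J_{ik}/w)<1,$$
acting on pairs of mean-zero functions. Put $a=(a_i,a_k)$, $(u_i,u_k)=C^{-1}a$ and $\tau_{ik}(t)=\tau_{ik}\big(1+t(u_i+u_k)\big)$. This belief has marginals $\tau_i(t)$ and $\tau_k(t)$, so $\tau(t)\in\mathbb L(G)$ for small $|t|$.

At $t=0$ we have $H_i''=-\|a_i\|^2$, and the joint entropy has second derivative $-\mathbb E(u_i+u_k)^2=-\langle a,C^{-1}a\rangle$. Hence
$$I_{ik}''=\langle a,(C^{-1}-\mathrm{Id})a\rangle,\tag{4}$$
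the familiar edge term of the Bethe Hessian (cf. Watanabe and Fukumizu, 2009).

Now fix $j\in B$ and any mean-zero $a_j$. Set $a_i=\mathbb E_{\tau_{ij}}[a_j|x_i]$ for $i\in\mathcal N(j)$, and set all other $a_k$ to zero. There are three kinds of edges.

- On an edge $(ij)$ we have $(u_i,u_j)=(0,a_j)$, so $I_{ij}''=-\|a_i\|^2$.
- On any other crossing edge $(ik)$ with $k\in B$, we have $a_k=0$. The upper left block of $C^{-1}$ is $(\mathrm{Id}-RR^*)^{-1}$, so $I_{ik}''\le\frac{r^2}{1-r^2}\|a_i\|^2=\sinh^2(J_{ik}/\rho)\,\|a_i\|^2$.
- On an edge of $E_A$ we use $C\succeq(1-r)\mathrm{Id}$. This gives $I_{ik}''\le\frac r{1-r}\|a\|^2=\frac{e^{2J_{ik}}-1}{2}\big(\|a_i\|^2+\|a_k\|^2\big)$.

The energy is linear in $t$. Adding the terms and applying (3), whose term $k=j$ is left over, we get
$$\frac{d^2}{dt^2}F_\rho(\tau(t))\Big|_{t=0}\ \ge\ \sum_{i\in\mathcal N(j)}\rho\sinh^2(J_{ij}/\rho)\,\|a_i\|^2\ \ge\ 0.\tag{5}$$

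At a local maximum, (5) forces $a_i=0$ for every choice of $a_j$ whenever $J_{ij}>0$, so $\tau_{ij}$ is a product. If $J_{ij}=0$, it is a product by Lemma 2.1. This proves (i).

For (ii), let $g(s)$, $s\in[0,1]$, be $\Psi$ along a segment in $\pi_j$, minus its chord. By compactness $g$ is upper semicontinuous. At an interior point, the direction of the segment has the form $\tau_ja_j$. So (5) provides a smooth function that touches $g$ from below there and has nonnegative second derivative. If $g$ were positive somewhere, then for small $\eta>0$ the function $g(s)-\eta s(1-s)$ would have an interior maximum. The touching function at that point would have second derivative at most $-2\eta$, a contradiction.

For (iii), apply Jensen's inequality to one belief at a time, and recall that $\Psi=Q$ at integral points. □

The perturbation shows how the objection in Section 1 is overcome. The neighbors of $j$ move with it, as they would under conditioning, and along this direction the penalty $-\rho I_{ij}$ is convex.

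**The bound $(1+e^{2D})/2$.** For $\rho\ge1$, convexity gives
$$\rho\sinh^2(J/\rho)\le\sinh^2J\le(e^{2J}-1)/2.$$
The last function is superadditive, so the right side of (3) is at most $(1+e^{2D})/2$. This proves the upper bound in Theorem 3.1(ii).

**The bound $e^D$.** Suppose there is also no 2-loop. The edges of $E_A$ with coupling above $D/2$ form a matching. Merge the endpoints of each. Lemma 3.2 applies, because $G_A$ is a forest and no max node is adjacent to both endpoints. Each merged node has total coupling below $D$, and every remaining sum edge has $J\le D/2$.

Take $\rho=e^D$. On a sum edge, convexity gives $(e^{2J}-1)/2\le(J/D)(e^D-1)$. On a crossing edge $J/\rho\le1/e$, so $\rho\sinh^2(J/\rho)\le J\le(J/D)(e^D-1)$. Summing verifies (3), and proves $\rho^*\le e^D$ in cases (iii) and (iv).

## 5 ROUNDING BY REPLICA SWAPPING

If $G$ has no loops, then after merging each max node has at most one neighbor in each component of $G_A$. Independent rounding therefore exposes each component to independent random fields. The next theorem uses this to complete the upper bound in case (iv).

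**Theorem 5.1.** *Suppose $G_A$ is a forest, $E_B=\emptyset$, and each max node has at most one neighbor in each component of $G_A$. If the strength is at most $D$ and $\rho\ge27(1+D)$, then every $\tau\in\mathbb L(G)$ satisfies $F_\rho(\tau)\le\mathbb E\,Q(Y)$, where the $Y_j\sim\tau_j$ are independent.*

The balance behind the proof is that of Imry and Ma (1975). A piece of the tree with field variance $s^2$ gains about $s$ by following the field, and costs about $D$ to detach. Precise results for the random-field Ising chain can be found in Collin (2025).

We need a version for arbitrary trees, alphabets and beliefs, where there is no spin flip to apply. Instead we exchange pieces between two independent samples, a move related to the cluster algorithm of Houdayer (2001). The following lemma decides whether to exchange a given piece.

**Lemma 5.2.** *Let $W=\sum_jg_j(Y_j)$ have variance $s^2$, where the $Y_j$ are independent and each term has mean zero and oscillation at most $2D$. There is a random sign $S$, generated from $Y$ and marginally uniform, such that*
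$$\mathbb E[SW]-I(S;Y)\ \ge\ \frac{s^2}{4+\sqrt{6s^2+4D^2}}.$$

*Proof.* We may assume $s>0$. Let $W'$ be an independent copy of $W$, and put $U=W-W'$ and $\psi(u)=u/(2+|u|)$. Draw $S$ with $\mathbb E[S|Y]=\phi(W):=\mathbb E[\psi(U)|W]$. Since $\psi$ is odd, $\mathbb ES=0$ and $\mathbb E[SW]=\frac12\mathbb E[U\psi(U)]$.

Bounding relative entropy by $\chi^2$ gives $I(S;Y)\le\mathbb E\phi^2$. Moreover,
$$\mathbb E\big[\psi(U)(\phi(W)-\phi(W'))\big]=2\mathbb E\phi^2=\mathbb E\big(\phi(W)-\phi(W')\big)^2,$$
so Cauchy–Schwarz gives $2\mathbb E\phi^2\le\mathbb E\psi(U)^2$. Also
$$u\psi(u)-\psi(u)^2=\frac{u^2(1+|u|)}{(2+|u|)^2}\ge\frac{u^2}{4+|u|}.$$
Therefore
$$\mathbb E[SW]-I(S;Y)\ \ge\ \frac12\,\mathbb E\frac{U^2}{4+|U|}\ \ge\ \frac12\cdot\frac{\mathbb EU^2}{4+\sqrt{\mathbb EU^4/\mathbb EU^2}},$$
where the last step is Jensen's inequality for the law weighted by $U^2$. Finally, $U$ is a sum of independent centered terms bounded by $2D$. Hence $\mathbb EU^2=2s^2$ and $\mathbb EU^4\le3(2s^2)^2+4D^2\cdot2s^2$. □

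*Proof of Theorem 5.1.* Singleton potentials on $B$ contribute equally to both sides, and the rest splits over the components of $G_A$. So assume that $G_A$ is a tree and that each max node $j$ has one neighbor $i=i(j)$. Define
$$f_j(a,b)=\mathbb E\big[\theta_{ij}(a,b)+\theta_{ij}(a',b')-\theta_{ij}(a,b')-\theta_{ij}(a',b)\big],\qquad(a',b')\sim\tau_i\otimes\tau_j.$$
Then $|f_j|\le4D$, and $f_j$ has mean zero in each argument. The difference $\theta_{ij}-f_j$ is a sum of singleton potentials. Moving these to the nodes, and again dropping those on $B$, we may assume
$$\theta(x,y)=\theta_A(x)+\sum_jf_j(x_{i(j)},y_j).$$
Let $\mu$ be the Markov extension of $\tau$ on $G_A$, and put
$$F_0=\mathbb E_\mu\theta_A+H(\mu),\qquad v=\sum_j\mathbb E_{\tau_i\otimes\tau_j}f_j^2.$$
We show that
$$F_\rho(\tau)\ \le\ F_0+\frac{v}{50(1+D)}\ \le\ \mathbb E\,Q(Y).\tag{6}$$

*The relaxed value.* We have $|f_j/\rho|\le4/27$, and $e^z\le1+z+0.54z^2$ on this range. By the Gibbs variational principle,
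$$\mathbb E_{\tau_{ij}}f_j-\rho I_{ij}\ \le\ \rho\log\mathbb E_{\tau_i\otimes\tau_j}e^{f_j/\rho}\ \le\ \frac{0.54}{\rho}\,\mathbb E_{\tau_i\otimes\tau_j}f_j^2.$$
Summing over $j$ gives the left inequality in (6).

*Cutting the tree.* Draw $X,X'\sim\mu$, independently of each other and of $Y$. Given them, let
$$g_j(b)=\tfrac12\big[f_j(X_{i(j)},b)-f_j(X'_{i(j)},b)\big].$$
Under $\tau_j$ this has mean zero and oscillation at most $2J_{ij}$, so its variance is at most $J_{ij}^2$. Give node $i$ the mass $M_i=\sum_{j:i(j)=i}\operatorname{Var}g_j\le D^2$. The total mass $M$ satisfies $\mathbb EM=v/2$.

Let $\Lambda=25D(1+D)$ and root the tree. While the remaining tree has mass above $\Lambda$, choose a deepest node whose remaining subtree has mass above $\Lambda$, breaking ties by a fixed order. Cut all tree edges at that node and remove its subtree.

The cuts split $G_A$ into *pieces* of mass at most $\Lambda$. Each round removes mass above $\Lambda$ and cuts total coupling at most $D$, so
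$$\sum_{e\text{ cut}}J_e\ \le\ \frac{M}{25(1+D)}.\tag{7}$$
The pieces depend only on the masses. They are therefore unchanged if $X_i$ and $X_i'$ are exchanged at any set of nodes.

*Swapping.* For each piece $P$, apply Lemma 5.2 to $W_P=\sum_{i(j)\in P}g_j(Y_j)$, using fresh randomness, to obtain a sign $S_P$. Let $(Z,Z')$ equal $(X,X')$ on $P$ if $S_P=1$, and $(X',X)$ otherwise. Different pieces use disjoint sets of max variables. Hence, given only $(X,X')$, the signs are independent and uniform. This has two consequences.

First, $(Z,Z')$ arises from $(X,X')$ by swapping a uniformly random set of pieces. Each swap preserves the pieces and is its own inverse. The transition kernel is therefore symmetric, hence doubly stochastic, and cannot decrease entropy. Since $Z$ and $Z'$ have the same law,
$$H(Z)\ \ge\ \tfrac12H(Z,Z')\ \ge\ \tfrac12H(X,X')=H(\mu).\tag{8}$$

Second, $\theta_A(Z)+\theta_A(Z')$ differs from $\theta_A(X)+\theta_A(X')$ only on cut edges whose two pieces receive opposite signs. For each cut edge this has probability $1/2$ and costs at most $4J_e$. By (7),
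$$\mathbb E\,\theta_A(Z)\ \ge\ \mathbb E_\mu\theta_A-\frac{\mathbb EM}{25(1+D)}.\tag{9}$$

*The gain.* For $i=i(j)\in P$ we have
$$f_j(Z_i,Y_j)=\tfrac12\big[f_j(X_i,Y_j)+f_j(X_i',Y_j)\big]+S_P\,g_j(Y_j),$$
and the bracket has mean zero. Also $I(Z;Y)\le I(X,X',S;Y)=I(S;Y|X,X')$, and given $(X,X')$ this information is a sum over pieces. For $s^2\le\Lambda$, the denominator in Lemma 5.2 is at most
$$4+\sqrt{154D^2+150D}\ \le\ 10+12.5D\ \le\ 12.5(1+D).$$
Summing the lemma over pieces and averaging over $(X,X')$ gives
$$\mathbb E\sum_jf_j(Z_{i(j)},Y_j)-I(Z;Y)\ \ge\ \frac{2\,\mathbb EM}{25(1+D)}.\tag{10}$$

Add (8), (9) and (10), and apply (2) with $H(Z|Y)=H(Z)-I(Z;Y)$. Since $\mathbb EM=v/2$, this is the right inequality in (6). □

### 5.1 LINEAR WEIGHTS VIA NODE SPLITTING

Loops and cycles of max nodes can both be removed by copying max variables. Theorem 5.1 therefore reaches every problem whose sum part is a forest, including ordinary MAP on any graph.

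**Corollary 5.3.** *Let $G_A$ be a forest and let the strength be at most $D$. Suppose max variables have at most $q\ge2$ states, and edges that meet $B$ have coupling at most $J$. There is an equivalent marginal MAP problem, with at most $4|E|$ additional variables, for which the weight*
$$\rho=27\big(1+\max\{D,\ 4J+\log q\}\big)$$
*is exact.*

*Proof.* Move singleton terms so that each edge potential vanishes when either argument is in a reference state. On an edge that meets $B$, changing one argument then changes the potential by at most $4J$.

For each edge $e$ and each endpoint $j\in B$ of $e$, add a max node $j'$ and a sum node $s$, both with the $q_j$ states of $j$. Reattach $e$ to $j'$. Add edges $(js)$ and $(sj')$ with potential $\kappa$ on equal states and zero elsewhere, where $\kappa=4J+\log q$.

Summing out $s$ gives the factor $e^{2\kappa}+q_j-1$ if $x_j=x_{j'}$, and $2e^\kappa+q_j-2\le qe^\kappa$ otherwise. The logarithm of their ratio exceeds $4J$, so resetting a disagreeing copy strictly increases $Q$. When all copies agree, $Q$ is the original objective plus a known constant. The two problems thus have the same solutions.

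In the new graph, max components have at most two nodes and the sum part is a forest. No sum component has two edges to the same max component, so there are no loops. Each new sum node has total coupling at most $\kappa$. Lemma 3.2 and Theorem 5.1 now apply. □

## 6 LOWER BOUNDS

Take $x_i\in\{\pm1\}$, no singleton potentials, and edge potentials $\beta_{ij}x_ix_j$. Consider uniform singleton beliefs with $\tau_{ij}=(1+c_{ij}x_ix_j)/4$. On an edge whose information has weight $w>0$, the best choice is $c_{ij}=\tanh(\beta_{ij}/w)$, and on $E_B$ it is $\operatorname{sign}\beta_{ij}$. This *symmetric point* gives
$$\Phi_\rho\ \ge\ |A|\log2+\sum_{e\in E_A}\log\cosh\beta_e+\sum_{e\in\partial_{AB}}\rho\log\cosh\frac{\beta_e}\rho+\sum_{e\in E_B}|\beta_e|.\tag{11}$$
In each construction below, all unspecified coefficients are zero. A single nonzero crossing edge rules out $0<\rho<1$, since then $\rho\log\cosh(\beta/\rho)>\log\cosh\beta$.

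**Frustrated cycles.** On a cycle of length $\ell$, give one edge the coefficient $-D/2$ and the others $D/2$. If the cycle lies in $G_A$, then $\Phi_{AB}$ equals the right side of (11) plus $\log(1-\tanh^\ell(D/2))<0$, so no weight is exact.

Wherever the cycle lies, every configuration violates one of its edges, so
$$\Phi_{AB}\le|A|\log2+(\ell-2)D/2.$$
If the cycle lies in $G_B$, this is again below the right side of (11) for every weight. In general, the bound $w\log\cosh(\beta/w)\ge|\beta|-w\log2$ shows that for $\rho\ge1$,
$$\Phi_\rho\ge|A|\log2+\ell D/2-\rho\ell\log2.$$
Exactness thus requires $\rho\ge D/(\ell\log2)\ge D/\ell$, as claimed in (iv).

**Loops.** On an $m$-loop, give the sum edges coefficient $K>0$, the max edges coefficient $1$, and the two crossing edges $\epsilon$ and $-\epsilon$. For small $\epsilon$, an optimal configuration gives all max variables on the loop the same value.

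Without the crossing edges, the two ends of the sum path have correlation $c=\tanh^{m-1}K$. Let $\Phi^0$ be the common value of $\Phi_{AB}$ and the right side of (11) at $\epsilon=0$. Then
$$\Phi_{AB}=\Phi^0+\log\Big[\frac{1+c}2+\frac{1-c}2\cosh2\epsilon\Big]=\Phi^0+(1-c)\epsilon^2+O(\epsilon^4),$$
whereas (11) gives $\Phi_\rho\ge\Phi^0+\epsilon^2/\rho+O(\epsilon^4)$. Exactness therefore requires $\rho(1-c)\ge1$.

- For $m=1$ we have $c=1$, so no weight is exact.
- For $m=2$ any $K<D$ is allowed, so $\rho^*\ge1/(1-\tanh D)=(1+e^{2D})/2$.
- For $m\ge3$ take $K=D/2$. Then $1-c\le(m-1)(1-\tanh K)=2(m-1)/(1+e^D)$.

This completes the proof of Theorem 3.1. □

### 6.1 FRACTIONAL LOCAL OPTIMA

Theorem 4.1 controls all local maxima, while Theorem 5.1 controls only values. This difference is real: on graphs without loops, fractional local maxima can survive far beyond the linear threshold. The second-order argument of Section 4 therefore cannot be sharpened to give Theorem 5.1.

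**Theorem 6.1.** *If $1\le\rho\le e^{D/3}/6$, there is a binary model of strength at most $D$, with the graph structure of Theorem 5.1, whose symmetric point is a strict local maximum of $F_\rho$.*

*Proof.* Put $r=\tanh(1/\rho)$, $\lambda=\rho/(1-r^2)$, $n=\lceil2/r^2\rceil$ and $\gamma=\tanh\frac{D-1}2$. Take $n$ max nodes. For each $h\in\{\pm1\}^n$, add a chain of $n$ sum nodes with coefficients $(D-1)/2$, and join its $j$th node to max node $j$ with coefficient $h_j$.

Use as coordinates the edge moments, the vector $a^h$ of means on chain $h$, and the vector $b$ of means on $B$. Negating all means preserves $F_\rho$. So the symmetric point is stationary, and its Hessian has no terms mixing means with moments. The moment block is negative definite.

The perturbation in (4) keeps the moments fixed at this point. Hence the negative Hessian in the means is
$$\sum_h\Big[(a^h)^{\top}(\Omega^{-1}+\lambda r^2\,\mathrm{Id})\,a^h-2\lambda r\sum_jh_ja^h_jb_j+\lambda r^2\|b\|^2\Big],\qquad\Omega_{jk}=\gamma^{|j-k|}.$$
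Let $\Gamma=(\Omega^{-1}+\lambda r^2\,\mathrm{Id})^{-1}$. Minimizing over each $a^h$ and summing over $h$ leaves $2^n\lambda r^2\sum_j(1-\lambda\Gamma_{jj})b_j^2$. It remains to show that $\lambda\Gamma_{jj}<1$.

The matrix $\Gamma$ is the posterior covariance of $\xi\sim N(0,\Omega)$ when each coordinate is observed with independent Gaussian noise of variance $1/(\lambda r^2)$. Estimating $\xi_j$ by the average of the observations gives
$$\Gamma_{jj}\le2(1-\gamma^{n-1})+\frac1{n\lambda r^2}.$$
Now $\lambda\le2.4\rho$, $\ n-1\le3.5\rho^2$ and $1-\gamma\le5.5e^{-D}$. Therefore $\lambda\Gamma_{jj}\le93\rho^3e^{-D}+\frac12<1$. □

## 7 CONNECTIONS TO EM

Liu and Ihler (2011) interpret EM as coordinate ascent on the set $\mathbb L^\times$ of beliefs with $I_{ij}=0$ on all crossing edges. On this set $F_\rho$ does not depend on $\rho$, and we call it the EM objective.

Suppose $E_B=\emptyset$ and (3) holds. By Theorem 4.1(i), every local maximum of $F_\rho$ lies in $\mathbb L^\times$. For $\rho'>\rho$ we have $F_{\rho'}\le F_\rho$, with equality on $\mathbb L^\times$. Such a point is therefore also a local maximum of $F_{\rho'}$ and of the EM objective. Raising the weight further leaves the optimal value unchanged and can only add local maxima.

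It can add exponentially many. Consider one sum spin $x$ and one max spin $y$, with $\theta=Jxy+hy$ and $0<h<J\tanh J$. Maximizing the EM objective over the belief on $x$ leaves $\log(2\cosh Jb)+hb$, where $b=\mathbb Ey$. This has exactly two local maxima, $b=\pm1$.

Start from $b=-1$, where $x$ has distribution $p\propto e^{-Jx}$, and move mass $\delta$ to $y=1$ with conditional distribution $\nu$. Then $F_\rho$ changes by
$$\delta\big[2h+2J\,\mathbb E_\nu x-\rho\,\mathrm{KL}(\nu\|p)\big]+O(\delta^2).$$
For the best $\nu$ the bracket equals $2h+\rho\log\mathbb E_pe^{2Jx/\rho}$. By Jensen's inequality, the second term strictly exceeds $-2J\tanh J$. So for any weight satisfying (3), taking $h$ slightly below $J\tanh J$ removes this local maximum. On $n$ disjoint copies, $F_\rho$ is exact and has one local maximum, while the EM objective has $2^n$.

## 8 CONCLUSION

We have shown that the information penalty in the truncated free energy becomes exact at a finite weight precisely when both sides of the graph are forests and there is no 1-loop. The threshold is then at most $(1+e^{2D})/2$, a value attained on every such graph with a 2-loop. It grows at most linearly in $D$ exactly when there are no loops. These guarantees concern the global optimum of a nonconcave objective, which remains hard to find in general.

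Open directions include the leading constants in cases (iii) and (iv), where we have determined only the order of growth for each fixed graph, and the corresponding thresholds for junction-graph free energies.
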